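\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title[The proportion of benign forms]{The proportion of benign forms on the sphere}
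\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real form is \emph{benign} if all its local minima on the unit sphere are
global. Lasserre proved that benign cubics and quartics fill a full-dimensional
part of the coefficient space, and asked for their proportion. We determine the
order of its logarithm in every degree $d\ge3$: for the Bombieri norm, the
proportion of benign forms in $n$ variables is
$\exp(-\Theta(n^{\lceil d/2\rceil}))$. For cubics and quartics this is
$\exp(-\Theta(n^2))$. The upper bound is robust. Outside a set of this size, a
form has exponentially many spurious minima, and so does every perturbation of
it of relative size at most $c\,n^{-\lfloor d/2\rfloor/2}$. This radius is
optimal up to the constant. We also characterize the interior of the benign
class.
\end{abstract}
\maketitle

\section{Introduction}

Minimizing a form on the unit sphere $\Sph^{n-1}$ is NP-hard already in degree
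three \cite{HillarLim}. For some forms, however, finding any local minimizer
solves the problem. This paper measures how many such forms there are.

Let $\cH_{n,d}$ be the space of real forms of degree $d$ in $n\ge2$ variables.
Write $f(x)=\ip{T_f}{x^{\otimes d}}$ with $T_f$ a symmetric tensor, and consider
\begin{equation}\label{eq:problem}
 f_\star=\min\{f(x):x\in\Sph^{n-1}\}.
\end{equation}
A local minimizer $x$ of \eqref{eq:problem} with $f(x)>f_\star$ is
\emph{spurious}. The forms without spurious minimizers are \emph{benign}, and
they make up a cone $\cG_{n,d}$. Its interior points are called \emph{robustly
benign}.

Lasserre \cite[Theorem~4.1 and Proposition~6.4]{Lasserre} proved that
$\cG_{n,d}$ has nonempty interior if $d$ is odd or $d=4$. For odd $d$ he also
showed that $\cG_{n,d}$ embeds strictly in $\cG_{n+1,d}$. He pointed out that
these facts do not decide how frequent benign forms are, and closed his paper by
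asking for their proportion among cubics and among quartics.

We measure proportions with the orthogonally invariant Bombieri norm
$\|f\|=\|T_f\|_\Fr$. The fraction of the unit ball occupied by a cone equals its
probability under the standard Gaussian measure $\PP$ of this norm, for which
\begin{equation}\label{eq:cov}
 \EE f(x)f(x')=\ip{x}{x'}^d .
\end{equation}
This is the Kostlan ensemble, also known as the pure spherical spin glass.

Auffinger, Ben Arous and \v Cern\'y \cite{ABC} computed the exponential growth
rate of the mean number of local minima in this model. Subag \cite{Subag2017}
proved by a second moment argument that the number of low critical points
concentrates around its mean; see also \cite{SubagZeitouni} and the survey
\cite{SubagSurvey}. Together these works give $\PP(\cG_{n,d})\to0$. Huang and
Sellke \cite[\S5]{HuangSellke} showed that an atypically shallow global minimum
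has probability at most $e^{-cn^2}$. That estimate concerns the value $f_\star$,
and does not bound the probability that all other local minima are absent. In the
opposite direction, a strong linear term is known to leave a single local minimum
\cite{BCNS}. We know of no earlier superexponential upper bound on
$\PP(\cG_{n,d})$.

\subsection{Contribution}
Throughout, $d\ge3$ is fixed and
\[
 p:=\lceil d/2\rceil .
\]
\begin{enumerate}
\item We replace full dimensionality by the two-sided estimate
\begin{equation}\label{eq:intro}
 e^{-Cn^{p}}\le\PP(\inter\cG_{n,d})\le\PP(\cG_{n,d})\le e^{-cn^{p}}
\end{equation}
for large $n$ (Theorem~\ref{thm:main}). This answers the question of
\cite{Lasserre} in all degrees, up to the constants in the exponent. The main work
is the upper bound.

\item We prove that, with probability at least $1-e^{-cn^p}$, \emph{every} form
within distance $cn^{p/2}$ of $f$ has at least $e^{cn}$ spurious minimizers.
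Thus $n^p$ is also the speed of the far lower tail of the number of local minima
of the pure spherical spin glass.

\item We deduce that the relative distance from a typical form to the benign
class has order $n^{-\lfloor d/2\rfloor/2}$ (Corollary~\ref{cor:dist}). This is
$n^{-1/2}$ for cubics and $n^{-1}$ for quartics.

\item We show that the sufficient condition for robust benignity in
\cite[Theorem~4.3]{Lasserre} is necessary (Proposition~\ref{prop:interior}). This
converse was left open in \cite[Remark~4.4]{Lasserre}.
\end{enumerate}

The lower bound in \eqref{eq:intro} uses the benign examples of \cite{Lasserre}.
The upper bound borrows two ideas. One is the second moment method of
\cite{Subag2017}, which we use in a smoothed form free of Hessian determinants.
The other is that many nearly orthogonal points cannot all be affected by a
perturbation of small norm. It underlies the concentration estimates of
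\cite{SubagTAP,HuangSellke}.

Here near orthogonality is not enough. The perturbations to be handled can have
third derivatives much larger than the curvature $\sqrt n$ at a typical
minimizer, so minimizers must be followed at the scale $n^{-1/2}$. For this we
prove that they are equidistributed with respect to squares of polynomials
(Proposition~\ref{prop:equi}). In odd degree one must also compensate for the mean
gradient of the perturbation. For cubics this is done by a fixed point argument.

\section{Notation and Gaussian tools}

We write $|x|$ for the Euclidean norm, $\hat y=y/|y|$, and
$\|f\|_\infty=\max_{\Sph^{n-1}}|f|\le\|f\|$. Square brackets denote contraction of
tensors. The positive constants $c,C$ do not depend on $n$ and may change from
line to line. In all probabilistic statements $n$ is large.

At a unit vector $x$, with $\Pi_x=I-xx^{\mathsf T}$, the intrinsic gradient and
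Hessian of $f\in\cH_{n,d}$ are
\[
 \nabla_Sf(x)=\Pi_x\nabla f(x),\qquad
 \nabla_S^2f(x)=\Pi_x\bigl(\nabla^2f(x)-d\,f(x)I\bigr)\Pi_x\big|_{x^\perp}.
\]
A local minimizer is \emph{nondegenerate} if $\nabla^2_Sf(x)\succ0$. We use
$\|fg\|\le\|f\|\|g\|$, and the fact that the squared norms of the partial
derivatives of $f$ of a given order sum to at most $C\|f\|^2$. We also use
Banach's theorem \cite{Banach}:
\begin{equation}\label{eq:banach}
 |T_f[u_1,\dots,u_d]|\le\|f\|_\infty\,|u_1|\cdots|u_d| .
\end{equation}
A unit ball or sphere in $\R^m$ has a $\delta$-net with at most $(1+2/\delta)^m$
points. The following facts are classical; see \cite{Ledoux,Janson,AGZ}.

\begin{itemize}
\item[(G1)] For a standard Gaussian measure and a $1$-Lipschitz function $\phi$,
one has $\operatorname{Var}\phi\le1$ and $\PP(\phi\ge\EE\phi+s)\le e^{-s^2/2}$.
For Borel sets, $\PP(\cA)\,\PP(\mathcal B)\le e^{-\dist(\cA,\mathcal B)^2/4}$.
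\item[(G2)] $\EE\|f\|_\infty\le C\sqrt n$. This follows from \eqref{eq:banach}
and a net.
\item[(G3)] A polynomial $h$ of bounded degree in Gaussian variables satisfies
$\|h\|_{L^4}\le C\|h\|_{L^2}$.
\item[(G4)] Let $G$ be a GOE matrix of size $m$, that is, symmetric with
independent $N(0,1+\delta_{ij})$ entries for $i\le j$. The empirical spectral
law of $G/\sqrt m$ tends to the semicircle law on $[-2,2]$, and
$\lambda_{\min}(G)/\sqrt m\to-2$, in probability.
\end{itemize}

\section{The size of the benign class}

\subsection{The main theorem}

\begin{theorem}[Proportion of benign forms]\label{thm:main}
For every $d\ge3$ there are $c,C>0$ and $n_0$ such that the following holds for
$n\ge n_0$, with $p=\lceil d/2\rceil$.

\textup{(i)} $e^{-Cn^{p}}\le\PP(\inter\cG_{n,d})\le\PP(\cG_{n,d})\le e^{-cn^{p}}$.

\textup{(ii)} With probability at least $1-e^{-cn^p}$ over $f$, every
$F\in\cH_{n,d}$ with $\|F-f\|\le cn^{p/2}$ has at least $e^{cn}$ nondegenerate
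spurious local minimizers.
\end{theorem}

The lower bound in (i) is Proposition~\ref{prop:lower} below. The upper bound in
(i) follows from (ii), which is proved in \S\ref{sec:measure} and
\S\ref{sec:robust}. Two longer computations are placed in the Appendix.

\begin{corollary}[Distance to the benign class]\label{cor:dist}
With probability at least $1-e^{-cn^p}$,
\[
 c\,n^{-\lfloor d/2\rfloor/2}\le\frac{\dist(f,\cG_{n,d})}{\|f\|}
 \le C\,n^{-\lfloor d/2\rfloor/2}.
\]
In particular, the radius in Theorem~\ref{thm:main}\textup{(ii)} has the best
possible order.
\end{corollary}

\begin{proof}
By (ii), the distance is at least $cn^{p/2}$ with the stated probability. By (i)
and (G1), it exceeds $s$ with probability at most $e^{Cn^p-s^2/4}$. Finally,
$\|f\|$ has order $n^{d/2}$ outside an event of probability $e^{-cn^d}$.
\end{proof}

\subsection{A large set of robustly benign forms}

Let $j=1$ if $d$ is odd and $j=2$ if $d$ is even, and put
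$f_{\rm h}(x)=-x_1^j|x|^{d-j}$. For odd $d$ and for $d=4$ these are the forms
used in \cite[\S5.1 and \S6.1]{Lasserre}. The first part of the next proof follows
the argument given there for odd degrees.

\begin{proposition}[Lower bound]\label{prop:lower}
If $q\in\cH_{n,d}$ and $\|q\|_\infty<1/(2d^2)$, then $f_{\rm h}+q$ is robustly
benign. Consequently $\PP(\inter\cG_{n,d})\ge e^{-Cn^p}$.
\end{proposition}

\begin{proof}
Bernstein's inequality on great circles gives $|\nabla_Sq|\le1/2$ and
$\|\nabla_S^2q\|_\op\le1/2$. With $x_1=\cos\theta$,
\[
 |\nabla_Sf_{\rm h}(x)|=|\sin j\theta|,\qquad
 \lambda_{\min}(\nabla_S^2f_{\rm h}(x))=j\cos j\theta .
\]
A local minimizer of $f_{\rm h}+q$ therefore has $|\sin j\theta|\le1/2$ and
$\cos j\theta\ge-1/2$, hence $\cos j\theta\ge\sqrt3/2$. This region is one convex
cap if $j=1$, and two antipodal convex caps if $j=2$. On it
$\nabla_S^2(f_{\rm h}+q)\succ0$. So the local minimizer is unique, up to sign if
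$d$ is even, and $f_{\rm h}+q$ is benign. The condition on $q$ is open.

By (G2), the symmetric set $\mathcal K=\{\|q\|_\infty<C_1\sqrt n\}$ has
probability at least $1/2$ for some $C_1$. Put $g=2d^2C_1\sqrt n\,f_{\rm h}$, so
that $g+\mathcal K\subset\inter\cG_{n,d}$. The form $|x|^2$ has norm $\sqrt n$,
whence $\|f_{\rm h}\|^2\le n^{p-1}$ and $\|g\|^2\le Cn^p$. Finally,
\[
 \PP(g+\mathcal K)=e^{-\|g\|^2/2}\,
 \EE\bigl[\mathbf 1_{\mathcal K}(f)\cosh\ip fg\bigr]\ge\tfrac12e^{-\|g\|^2/2}.
 \qedhere
\]
\end{proof}

\subsection{The interior of the benign class}

As in \cite{Lasserre}, let $\mathcal S(f)$ be the set of unit vectors with
$\nabla_Sf(x)=0$ and $\nabla_S^2f(x)\succeq0$. The next result identifies the open
set measured in Theorem~\ref{thm:main}(i). It is not used later.

\begin{proposition}[Robustly benign forms]\label{prop:interior}
A form $f\in\cH_{n,d}$ is robustly benign if and only if there is a point $x$ with
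$\nabla_S^2f(x)\succ0$ such that $\mathcal S(f)=\{x\}$ for odd $d$, or
$\mathcal S(f)=\{\pm x\}$ for even $d$.
\end{proposition}

\begin{proof}
Sufficiency is \cite[Theorem~4.3 and Remark~4.4]{Lasserre}. Briefly, the local
minimizers of forms tending to $f$ accumulate only in $\mathcal S(f)$, and near
$\mathcal S(f)$ these forms are eventually strictly geodesically convex.

For necessity, first let $F$ be any robustly benign form and $x\in\mathcal S(F)$.
Adding $\delta\ip x\cdot^{d-2}|\Pi_x\cdot|^2$ with small $\delta>0$ makes $x$ a
local minimizer, hence a global one. Letting $\delta\to0$ shows that $x$ is a
global minimizer of $F$.

Now let $f$ be robustly benign, $x\in\mathcal S(f)$, and $v\perp x$ a unit
vector. The forms $q_1=\ip v\cdot^d$ and $q_2=\ip v\cdot^3\ip x\cdot^{d-3}$ vanish
at $x$ together with their first two derivatives. So $x$ is a global minimizer of
$f+\delta q_i$ for all small $\delta$ of either sign.

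The choice $q_1$ shows that all global minimizers of $f$ are orthogonal to $v$.
Hence $\mathcal S(f)\subset\{\pm x\}$. In particular $f\ne0$, which excludes $-x$
when $d$ is odd. Next suppose that $v^{\mathsf T}\nabla_S^2f(x)v=0$. Then the
third derivative at $x$ of $f+\delta q_2$, along the great circle with direction
$v$, must vanish for all small $\delta$. This is impossible, since that derivative
equals $6$ for $q_2$.
\end{proof}

\section{A random measure on approximate minimizers}\label{sec:measure}

\subsection{Definition}

Let $E_\infty=2\sqrt{(d-1)/d}$ be the threshold level of \cite{ABC}. Fix
$E>E_\infty$, put $\kappa=d(E-E_\infty)/2$, and let
$0<\eps\le\min\{1/100,\kappa/30\}$. For odd $d$ and $a\in\R^n$, let
$\ell_a(x)=\ip ax|x|^{d-1}$. For even $d$ we only use $\ell_0=0$. A pair $(W,a)$
of a symmetric matrix and a vector is \emph{admissible} if
\[
\begin{array}{lll}
 W=I/n, & a=0, & \text{when $d$ is even};\\
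 W=I/n, & |a|\le\eps\sqrt n, & \text{when $d\ge5$ is odd};\\
 \|nW-I\|_\op\le\eps,\quad & a=0, & \text{when $d=3$}.
\end{array}
\]
All estimates below are uniform over admissible pairs. Constants may depend
on $E$.

Let $\gamma=N(0,W)$. Write $\gamma(h)=\int h\,d\gamma$, and let $\|h\|_q$ be the
norm of $L^q(\gamma)$ for $q=2,4$. A form $h$ of degree $m\le d$ has Hermite
components $h_{[i]}$ with respect to $\gamma$, where $i\le m$ and $m-i$ is even.
They satisfy
\begin{equation}\label{eq:hermite}
 \|h_{[i]}\|_2^2\le C\,n^{-(m+i)/2}\|h\|^2 .
\end{equation}
Indeed, $i!\,\|h_{[i]}\|_2^2=\|(W^{1/2})^{\otimes i}\gamma(\nabla^ih)\|_\Fr^2$,
the tensor $\gamma(\nabla^ih)$ is a constant times $T_h[W^{\otimes(m-i)/2}]$, and
$\|W\|_\Fr\le2n^{-1/2}$. In particular, for $F\in\cH_{n,d}$ and for Gaussian $f$,
\begin{equation}\label{eq:meangrad}
 |\gamma(\nabla F)|\le Cn^{-(d-1)/4}\|F\|,\qquad \EE|\gamma(\nabla f)|^2\le C .
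\end{equation}
The second bound follows from the first because $F\mapsto\gamma(\nabla F)$ has
rank at most $n$.

For a unit vector $x$ define
\[
 J_xf=f(x)\,x+d^{-1/2}\nabla_Sf(x),\qquad b_x=-E\sqrt n\,x-J_x\ell_a .
\]
Taking $x=e_1$ and reading off coefficients shows that $J_xf$ is a standard
Gaussian vector of $\R^n$. It also shows that the compression of $\nabla^2f(x)$ to
$x^\perp$ is independent of $J_xf$, and is $\sqrt{d(d-1)}$ times a GOE matrix. The
equation $J_xf=b_x$ says that $x$ is a critical point of $f+\ell_a$ with value
$-E\sqrt n$. We impose this equation approximately.

For $0<\rho<1$, let $\Lambda^\rho(b,\xi)$ be the density at $\xi$ of
$N(\rho b,(1-\rho^2)I)$ with respect to $N(0,I)$. It is symmetric in $b$ and $\xi$.
Mehler's formula reads $\Lambda^\rho=\sum_j\rho^j\Lambda_j$, where
$\Lambda_j(b,\xi)=\sum_{|\alpha|=j}H_\alpha(b)H_\alpha(\xi)$ and the $H_\alpha$
are the orthonormal Hermite polynomials. Thus $\Lambda_0=1$ and
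\begin{equation}\label{eq:mehler}
 \Lambda_1=\ip b\xi,\qquad
 \Lambda_2=\tfrac12\bigl(\ip b\xi^2-|b|^2-|\xi|^2+n\bigr).
\end{equation}
From now on $\rho^2=1-1/n$. Put $(\nu,w)=(2,6)$ if $d=3$, and
$(\nu,w)=(1,2\lfloor d/2\rfloor)$ if $d\ge4$. Define
\[
 L(x)=\Lambda^\rho(b_x,J_xf),\qquad L_j(x)=\Lambda_j(b_x,J_xf),\qquad
 R(x)=L(x)-\sum_{j<2\nu}\rho^jL_j(x),
\]
and the random measure on $\R^n$
\begin{equation}\label{eq:mu}
 \mu(dy)=|y|^w\,L(\hat y)\,\gamma(dy).
\end{equation}
The factor $|y|^w$ serves only to make the low-order terms polynomial.

\subsection{Second moments and equidistribution}

For a pair $(y,y')$ write $r=\ip{\hat y}{\hat y'}$, and let
$d\pi_k=|y|^k|y'|^k\gamma(dy)\gamma(dy')$.

\begin{proposition}[Two-point estimates]\label{prop:two}
There is $E_*>E_\infty$ with the following property. If $E_\infty<E<E_*$ and
$\eps$ is small enough, then for all fixed integers $i,k\ge0$,
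\begin{align}
 \int_{|r|\ge1/2}\EE[L(\hat y)L(\hat y')]\,d\pi_k&\le e^{-cn},\label{eq:two-a}\\
 \int|r|^i\,\bigl|\EE[L_\nu(\hat y)L_\nu(\hat y')]\bigr|\,d\pi_k&\le Cn^{-i/2-1},
 \label{eq:two-b}\\
 \int|r|^i\,\bigl|\EE[R(\hat y)R(\hat y')]\bigr|\,d\pi_k&\le Cn^{-i/2-2}.
 \label{eq:two-c}
\end{align}
\end{proposition}

The proof is in \S\ref{app:two}. We now fix such $E$ and $\eps$. The next
statement says that $\mu$ obeys the same bounds as $\gamma$ does by
\eqref{eq:hermite}. It holds for all $h$ at once, so $h$ may depend on $f$.

\begin{proposition}[Equidistribution]\label{prop:equi}
With probability at least $9/10$,
\begin{equation}\label{eq:mass}
 \tfrac12\le\mu(\R^n)\le2,\qquad(\mu\otimes\mu)\{|r|\ge1/2\}\le e^{-cn},
\end{equation}
and every form $h$ of degree $m\le d-1$ satisfies
\begin{equation}\label{eq:equi}
 \int(h-\gamma(h))^2d\mu\le Cn^{-\lfloor m/2\rfloor-1}\|h\|^2,\qquad
 \int h^2d\mu\le Cn^{-\lceil m/2\rceil}\|h\|^2 .
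\end{equation}
\end{proposition}

The proof is in \S\ref{app:equi}.

\section{Robust spurious minima}\label{sec:robust}

\subsection{From approximate to exact minimizers}

\begin{lemma}[Local stability]\label{lem:stab}
For every $A\ge1$ there are $D,\eta_0>0$ such that the following holds for large
$n$. Let $F=F_0+g$ be forms of degree $d$ in any number of variables. Suppose that
$\|F_0\|_\infty\le\eta_0n$, and that a unit vector $x$ satisfies
\[
 |\nabla_SF(x)|\le A,\qquad\nabla_S^2F_0(x)\succeq\kappa\sqrt n\,I,\qquad
 \|\nabla^kg(x)\|_\Fr\le\eta_0n^{(k-1)/2}\quad(2\le k\le d).
\]
Then $F$ has a nondegenerate local minimizer $x_*$ with $|x_*-x|\le D/\sqrt n$
and $|F(x_*)-F(x)|\le1$.
\end{lemma}

\begin{proof}
Take $D=8A/\kappa$, and let $x'$ be at geodesic distance $\delta\le D/\sqrt n$
from $x$. Taylor's formula gives $\|\nabla^2g(x')\|_\op\le e^D\eta_0\sqrt n$. By
Euler's identity the same bound holds for $d|g(x')|$. By \eqref{eq:banach}, the map
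$(x',v)\mapsto v^{\mathsf T}\nabla^2F_0(x')v-dF_0(x')$ is
$C\eta_0n$-Lipschitz on pairs of unit vectors. Each unit tangent vector at $x'$ is
within $\delta$ of a unit tangent vector at $x$. Hence, for small $\eta_0$,
\[
 \nabla_S^2F(x')\succeq\bigl(\kappa-CD\eta_0-2e^D\eta_0\bigr)\sqrt n\,I
 \succeq\tfrac\kappa2\sqrt n\,I .
\]
It follows that $F(x')-F(x)\ge-A\delta+\frac\kappa4\sqrt n\,\delta^2$, which is
positive for $\delta=D/\sqrt n$. So the minimum of $F$ on this cap is attained in
its interior, and it lies between $F(x)-AD/\sqrt n$ and $F(x)$.
\end{proof}

\subsection{Persistence under large perturbations}

We add to the Gaussian form $f\in\cH_{n,d}$ a deterministic form
$f_0\in\cH_{N,d}$. Given an admissible pair and $0<\eta\le\eps$, we allow two
cases.
\begin{itemize}
\item[(I)] $d\ge4$, $N=n$ and $f_0=\ell_a$.
\item[(II)] $d=3$, $N=n+1$, and in coordinates $(s,y)\in\R\times\R^n$,
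\[
 f_0(s,y)=3s\,y^{\mathsf T}By+3s^2\ip\omega y+\beta s^3,\qquad
 \|f_0\|_\infty\le\eta n,\qquad\|B\|_\Fr\le(1+\eps)\frac n{\sqrt6},
\]
with $B$ symmetric.
\end{itemize}
In case (II) we identify $\R^n$ with $\{s=0\}$ and extend $f$ so that it does not
depend on $s$. By \eqref{eq:banach}, $\|B\|_\op$, $|\omega|$ and $|\beta|$ are at
most $\eta n$, so $\|f_0\|\le Cn$. In both cases, derivatives are taken in $\R^N$.

For $c_1>0$, let $\cF$ be the set of $F\in\cH_{N,d}$ having fewer than $e^{c_1n}$
nondegenerate local minimizers $x$ with $|F(x)+E\sqrt n|\le n^{1/4}$.

\begin{proposition}[Persistence]\label{prop:persist}
There are $\eta,c_1>0$ with the following property. For every admissible pair and
every $f_0$ as above, there is a set $\cA\subset\cH_{n,d}$ with $\PP(\cA)\ge1/2$
such that
\[
 F\in\cF\ \text{ and }\ |\gamma(\nabla F-\nabla\ell_a)|\le1
 \quad\Longrightarrow\quad\dist(F,\cA+f_0)\ge\eta\,n^{p/2}.
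\]
\end{proposition}

\begin{proof}
In this proof the constants $C$ do not depend on $\eta$.

\medskip\noindent
$\bullet$ Step 1: $\mu$ is mostly carried by approximate minimizers.
Let $Y_0$ be the random set of $y\in\R^n$ such that $|y|\ge1/2$ and $x=\hat y$
satisfies
\begin{equation}\label{eq:Y0}
 |J_xf-b_x|\le2,\qquad\nabla_S^2(f+f_0)(x)\succeq\kappa\sqrt n\,I .
\end{equation}
Let $\PP_x$ be the law with density $L(x)$ with respect to $\PP$. Then
\[
 \EE\,\mu(Y_0^c)=\int|y|^w\,\PP_{\hat y}(y\notin Y_0)\,\gamma(dy).
\]
Under $\PP_x$ we have $J_xf-b_x=(\rho-1)b_x+n^{-1/2}\xi$ with $\xi$ standard
Gaussian. So the first condition in \eqref{eq:Y0} holds with probability $1-o(1)$.
It gives $f(x)\le-E\sqrt n+2+|\ip ax|$. The compression $G$ of $\nabla^2f(x)$ to
$x^\perp\cap\R^n$ has the same law under $\PP_x$ as under $\PP$. By (G4),
$\lambda_{\min}(G)\ge-(dE_\infty+o(1))\sqrt n$ with probability $1-o(1)$.

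In case (I), $\nabla_S^2(f+f_0)(x)=G-(df(x)+\ip ax)I$. Outside a set of
$\gamma$-measure $o(1)$ we have $|y|\ge1/2$ and $|\ip a{\hat y}|\le n^{1/4}$. For
such $y$, \eqref{eq:Y0} holds with probability $1-o(1)$.

In case (II),
\[
 \nabla_S^2(f+f_0)(x)=
 \begin{pmatrix}6\ip\omega x&\theta^{\mathsf T}\\ \theta&G\end{pmatrix}-3f(x)I,
 \qquad\theta=6\,\Pi_xBx .
\]
Under $\gamma$, the mean of $|By|$ is at most $(1+\eps)^{3/2}\sqrt{n/6}$. By (G1),
the variances of $|By|$ and $\ip\omega y$ are at most $2\eta^2n$. So outside a set
of $\gamma$-measure $C\eta^2/\eps^2+o(1)$,
\[
 |y|\ge1-\eps,\qquad|\theta|\le(1+5\eps)\sqrt{6n},\qquad
 6|\ip\omega x|\le\eps\sqrt n .
\]
Let $\lambda(\theta)$ be the least eigenvalue of the block matrix with its corner
entry replaced by $0$. Its law depends only on $|\theta|$. If
$|\theta|=\sqrt{6n}$, comparison with $\sqrt6$ times a GOE matrix of size $n$
gives $\lambda(\theta)\ge-(3E_\infty+o(1))\sqrt n$ with probability $1-o(1)$. The
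function $\lambda$ is concave and even, so this bound also holds for shorter
$\theta$. Since $\lambda$ is $1$-Lipschitz, for the above $y$ the block matrix is
at least $-(3E_\infty+20\eps)\sqrt n\,I$ with probability $1-o(1)$. This gives
\eqref{eq:Y0}, because $20\eps<\kappa$.

In both cases the Cauchy--Schwarz inequality yields
$\EE\mu(Y_0^c)\le C\eta/\eps+o(1)$. Let $\cA$ be the set of $f$ that satisfy
\eqref{eq:mass}, \eqref{eq:equi} and
\[
 \mu(Y_0^c)\le\tfrac18,\qquad\|f\|_\infty\le C\sqrt n,\qquad
 |\gamma(\nabla f)|\le C .
\]
For small $\eta$ and large $C$, Markov's inequality, (G2) and
\eqref{eq:meangrad} give $\PP(\cA)\ge1/2$.

\medskip\noindent
$\bullet$ Step 2: a perturbation is small at most points.
Let $f\in\cA$ and $F=f+f_0+g$, where $\|g\|\le\eta n^{p/2}$ and
$|\gamma(\nabla F-\nabla\ell_a)|\le1$. We must show that $F\notin\cF$.

The form $g_1=F-f-\ell_a$ equals $g$ in case (I) and $g+f_0$ in case (II). So
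$\|g_1\|\le Cn^{p/2}$ and $|\gamma(\nabla g_1)|\le C$. Apply \eqref{eq:equi} to the
partial derivatives of $g_1$ and $g$, restricted to $\R^n$. We have
$\lfloor(d-1)/2\rfloor+1=p$, and $p-\lceil(d-k)/2\rceil\le\lceil k/2\rceil\le k-1$
for $k\ge2$. Hence
\[
 \int|\nabla g_1|^2d\mu\le C,\qquad
 \int\|\nabla^kg\|_\Fr^2\,d\mu\le C\eta^2n^{k-1}\quad(2\le k\le d).
\]
By Markov's inequality and homogeneity, there is $Y\subset Y_0$ with
$\mu(Y)\ge1/4$ on which
\[
 |\nabla g_1(\hat y)|\le C,\qquad
 \|\nabla^kg(\hat y)\|_\Fr\le C\eta\,n^{(k-1)/2}\quad(2\le k\le d).
\]
Now $J_xF+E\sqrt n\,x=(J_xf-b_x)+J_xg_1$. So on $Y$, both $|\nabla_SF(\hat y)|$ and
$|F(\hat y)+E\sqrt n|$ are bounded by a constant $A$ independent of $\eta$.

\medskip\noindent
$\bullet$ Step 3: counting.
We have $\|f+f_0\|_\infty\le2\eta n$. For small $\eta$, Lemma~\ref{lem:stab} with
$F_0=f+f_0$ applies at $\hat y$ for each $y\in Y$. It gives a nondegenerate local
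minimizer of $F$ within $D/\sqrt n$ of $\hat y$, with value $-E\sqrt n+O(1)$.
Suppose there are $M$ such minimizers in all. Then $Y$ splits into at most $M$
parts, and $r\ge1/2$ for any two points of the same part. By Cauchy--Schwarz and
\eqref{eq:mass}, $\mu(Y)^2/M\le e^{-cn}$. So $M\ge e^{c_1n}$ for a suitable $c_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Fix $\eta$ and $c_1$ as in Proposition~\ref{prop:persist}. It suffices to find
$c_2>0$ such that a standard Gaussian form $\tilde f\in\cH_{N,d}$ satisfies
\begin{equation}\label{eq:goal}
 \PP\bigl(\dist(\tilde f,\cF)<c_2n^{p/2}\bigr)\le e^{-cn^p}.
\end{equation}
Indeed, apply \eqref{eq:goal} at two levels $E_1<E_2$ in $(E_\infty,E_*)$. Outside
the two exceptional events, every form near $\tilde f$ has exponentially many
nondegenerate local minimizers with value close to $-E_1\sqrt n$. It also takes a
value close to $-E_2\sqrt n$, so all these minimizers are spurious. Replacing $n$
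by $N\in\{n,n+1\}$ only changes the constants.

\medskip\noindent
$\bullet$ Even $d$. Here $f_0=0$ and $\gamma(\nabla F)=0$ for every $F$. So
$\dist(\cF,\cA)\ge\eta n^{p/2}$, and (G1) gives \eqref{eq:goal} with $c_2=\eta/2$.

\medskip\noindent
$\bullet$ Odd $d\ge5$. By \eqref{eq:meangrad} and (G1), we have
$|\gamma(\nabla\tilde f)|\le\eta\sqrt n/4$ outside an event of probability
$\exp(-cn^{1+(d-1)/2})=e^{-cn^p}$. Assume this, and let $F\in\cF$ satisfy
$\|F-\tilde f\|<c_2n^{p/2}$. If $c_2\le\eta/4$ is small, \eqref{eq:meangrad} gives
$|\gamma(\nabla F)|\le\eta\sqrt n/2$.

Gaussian integration by parts gives $\gamma(\nabla\ell_a)=\gamma(|y|^{d+1})\,a$,
and $\gamma(|y|^{d+1})\ge1$. So there is a fixed set of at most $e^{Cn\log n}$
vectors $a$ with $|a|\le\eta\sqrt n/2$, one of which satisfies
$|\gamma(\nabla F-\nabla\ell_a)|\le1$. Let $\cA_a$ be the corresponding set in
Proposition~\ref{prop:persist}. Since
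$\|\ell_a\|\le|a|n^{(d-1)/4}\le\eta n^{p/2}/2$, we obtain
$\dist(\tilde f,\cA_a)\ge\eta n^{p/2}/4$. For each $a$, this has probability at
most $2e^{-\eta^2n^p/64}$ by (G1). A union bound proves \eqref{eq:goal}.

\medskip\noindent
$\bullet$ Cubics. Now $a=0$, and we cancel the mean gradient by the choice of $W$.
This $W$ must depend on $\tilde f$ through a single slice, so that we can condition
on it.

Let $T$ be the tensor of $\tilde f\in\cH_{n+1,3}$. For $\lambda\in\R^{n+1}$ put
\[
 T_\lambda=T[\lambda,\cdot,\cdot],\qquad
 M_\lambda=I-\eps\,\chi(T_\lambda/\sqrt n),\qquad
 \chi(s)=\max\{-1,\min\{s,1\}\},
\]
where $\chi$ acts on the eigenvalues. A scalar Lipschitz function acts on symmetric
matrices with the same Lipschitz constant for the Frobenius norm. We claim that,
for some $c_3>0$ and outside an event of probability $e^{-cn^2}$, all unit vectors
$v$ satisfy
\begin{equation}\label{eq:regular}
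 \|\tilde f\|\le\frac{n^2}2,\qquad
 \|\tilde f\|_\infty\le\frac{\eta n}2,\qquad
 \|T_v\|_\Fr\le(1+\eps)\frac n{\sqrt6},\qquad
 \ip{T_v}{M_v}\le-c_3n^{3/2}.
\end{equation}
The first two bounds follow from (G1) and (G2). For the others, fix $v$. The
compression of $\sqrt6\,T_v$ to $v^\perp$ is a GOE matrix. So $\|T_v\|_\Fr$ is a
$1$-Lipschitz function of $\tilde f$ with mean at most $(1+o(1))n/\sqrt6$. Next,
$\ip{T_v}{M_v}=\tr\phi(T_v)$ for the $2$-Lipschitz function
$\phi(s)=s-\eps s\chi(s/\sqrt n)$. It is therefore $2\sqrt{n+1}$-Lipschitz in
$\tilde f$. Its mean is at most $-3c_3n^{3/2}$, by $\EE\tr T_v=0$, the semicircle
law and interlacing. By (G1), the last two bounds hold with room to spare at a
fixed $v$, with probability at least $1-e^{-cn^2}$. When the first bound holds,
both quantities are $n^3$-Lipschitz in $v$. A union bound over an $n^{-4}$-net
proves the claim.

Assume \eqref{eq:regular}, and let $F\in\cF$ satisfy $\|F-\tilde f\|<c_2n$, where
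$c_2=\min\{\eta/2,c_3/3\}$. Consider the vector field
$\Psi(\lambda)=T_F[M_\lambda]$ on the unit ball. On the unit sphere,
\[
 \ip v{\Psi(v)}\le-c_3n^{3/2}+c_2n\,\|M_v\|_\Fr<0 .
\]
By Brouwer's theorem, $\Psi$ has a zero. Moreover $\Psi$ is $n^4$-Lipschitz. Fix in
advance an $n^{-4}$-net of the ball that avoids $0$ and has at most $e^{Cn\log n}$
points. Some point $\lambda$ of this net satisfies $|\Psi(\lambda)|\le1$.

Put $v=\hat\lambda$ and $W=\Pi_vM_\lambda\Pi_v/n$. The pair $(W,0)$ is admissible
on $v^\perp\simeq\R^n$. The symmetric matrix $M_\lambda-nW$ has rank at most $2$
and operator norm at most $3$, and $\|F\|_\infty\le\eta n$. Hence, by
\eqref{eq:banach},
\[
 |\gamma(\nabla F)|=3\,|T_F[W]|\le\frac3n\bigl(1+6\|F\|_\infty\bigr)\le1 .
\]
Write $\tilde f=f+f_0$ with $f=\tilde f\circ\Pi_v$. By \eqref{eq:regular}, $f_0$
satisfies (II).

So for some $\lambda$ in the net, the following event occurs: $f_0$ satisfies (II),
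and some $F\in\cF$ has $\|F-\tilde f\|<c_2n$ and $|\gamma(\nabla F)|\le1$. Fix
$\lambda$ and condition on $T_v$. This determines $f_0$ and $W$, while $f$ remains
a standard Gaussian cubic on $v^\perp$. By Proposition~\ref{prop:persist}, the
event forces $\dist(f,\cA)\ge\eta n/2$. By (G1), its conditional probability is at
most $2e^{-\eta^2n^2/16}$. A union bound over the net proves \eqref{eq:goal}, and
with it Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The benign class is full-dimensional in every degree $d\ge3$, but its share of the
coefficient space is $\exp(-\Theta(n^{\lceil d/2\rceil}))$. The forms close to
multiples of $-x_1|x|^{d-1}$ or $-x_1^2|x|^{d-2}$ already achieve this order of the
exponent. Our two constants do not match. It remains open whether
$n^{-\lceil d/2\rceil}\log\PP(\cG_{n,d})$ converges, and what a Gaussian form
conditioned to be benign looks like.

\section{Appendix}

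\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

\begin{proof}
In Steps 1--4 the constants $C$ do not depend on $\eps$.

\medskip\noindent
$\bullet$ Step 1: an exact formula.
Fix unit vectors $x,x'$ with $r=\ip x{x'}\in(-1,1)$. Put $J=(J_x,J_{x'})$ and
$b=(b_x,b_{x'})$. Let $I+K=JJ^*$ be the covariance matrix of $Jf$. The diagonal
blocks of $K$ vanish, and $\|K\|_\op\le1$.

At $x$, use an orthonormal basis starting with $x$ and $(x'-rx)/\sqrt{1-r^2}$. At
$x'$, do the same with the roles exchanged. Complete both by one basis of
$\{x,x'\}^\perp$. Differentiating \eqref{eq:cov} shows that each off-diagonal block
of $K$ is $K_0\oplus r^{d-1}I_{n-2}$, where
\begin{equation}\label{eq:K0}
 K_0=\begin{pmatrix}
 r^d&\sqrt d\,r^{d-1}\sqrt{1-r^2}\\
 \sqrt d\,r^{d-1}\sqrt{1-r^2}&(d-1)r^{d-2}(1-r^2)-r^d
 \end{pmatrix}.
\end{equation}
Thus $\tr K_0=(d-1)r^{d-2}(1-r^2)$ and $\det K_0=-r^{2d-2}$.

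Let $0<\tau<1$. By the symmetry of Mehler's kernel, the expectation of
$\Lambda^{\sqrt\tau}(b_x,J_xf)\Lambda^{\sqrt\tau}(b_{x'},J_{x'}f)$ is the density
at $b$ of $N(0,I+\tau K)$ with respect to $N(0,I)$. This density is
\begin{equation}\label{eq:Phi}
 \Phi(\tau)=\det(I+\tau K)^{-1/2}
 \exp\Bigl(\tfrac12|b|^2-\tfrac12\ip b{(I+\tau K)^{-1}b}\Bigr).
\end{equation}
Hermite components of different degrees in $f$ are orthogonal. Hence
$\Phi(\tau)=\sum_j\tau^j\Phi_j$ with $\Phi_j=\EE L_j(x)L_j(x')$. With $t=1-1/n$,
\[
 \EE L(x)L(x')=\Phi(t),\qquad
 \EE R(x)R(x')=\Phi(t)-\sum_{j<2\nu}t^j\Phi_j .
\]

\medskip\noindent
$\bullet$ Step 2: a scalar inequality.
Put $z=tr^{d-2}$ and $u=(1-r^2)/(1-z^2r^2)$. Since $|z|\le|r|$, we have
$0<u\le1/(1+r^2)$. From \eqref{eq:K0},
\[
 q:=1-\bigl[(I+tK_0)^{-1}\bigr]_{11}
 =\frac{r^2z(1-z)}{\det(I+tK_0)}
 =\frac{z(1-u)}{(1+z)(1+(d-1)uz)} .
\]
The middle expression shows that $q\le0$ if $z\le0$. View the last expression as a
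function of independent variables $u,z\in[0,1]$. It vanishes at $u=1$, and
\[
 -u\,\partial_uq=\frac{1+(d-1)z}{1+z}\cdot\frac{uz}{(1+(d-1)uz)^2}
 \le\frac d2\cdot\frac1{4(d-1)}=\frac1{2E_\infty^2}.
\]
Equality holds only at $z=1$, $u=1/(d-1)$.

Let $\psi(u)$ be the maximum of the left side over $z\in[0,1]$. The average
$\int_u^1\psi(s)s^{-1}ds/\log(1/u)$ is continuous on $(0,1)$ and strictly less than
$1/(2E_\infty^2)$. Its limits at $0$ and $1$ are $0$ and $\psi(1)$. These are also
strictly less, because $d\ge3$. So there is $E_*>E_\infty$ such that, in all cases,
\begin{equation}\label{eq:q}
 q\le\frac{\log(1/u)}{2E_*^2}.
\end{equation}

\medskip\noindent
$\bullet$ Step 3: large $|r|$.
Write $|\xi|_*^2=\ip\xi{(I+tK)^{-1}\xi}$ and $b=b^0-J\ell_a$, where
$b^0=-E\sqrt n\,(x,x')$. Then $\frac12|b^0|_*^2=nE^2(1-q)$.

If $a\ne0$, let $\Pi$ be the projection on the span of $x$ and $x'$. The form
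$h=\ip a\cdot|\Pi\cdot|^{d-1}$ has $Jh=J\ell_a$ and $\|h\|\le C|a|$. Since
$I+tK\succeq tJJ^*$, we get $|J\ell_a|_*^2\le\|h\|^2/t\le C\eps^2n$. Therefore
\[
 |b|_*^2\ge(1-\eps)|b^0|_*^2-\eps^{-1}|J\ell_a|_*^2
 \ge2(1-\eps)nE^2(1-q)-C\eps n .
\]
Also $\frac12|b|^2\le nE^2+C\eps n$. So at $\tau=t$ the exponent in \eqref{eq:Phi}
is at most $nE^2\max\{q,0\}+C\eps n$. Next,
\[
 \det(I+tK)=\det(I-t^2K_0^2)\,(1-z^2r^2)^{n-2}\ge n^{-2}(1-z^2r^2)^{n-2}.
\]
With $c_0=\frac12(1-E^2/E_*^2)>0$, inequality \eqref{eq:q} now gives
\[
 (1-r^2)^{(n-2)/2}\,\Phi(t)\le n\,e^{C\eps n}\,u^{c_0n-1}.
\]
As measures, $\gamma\le e^{C\eps n}N(0,(1+\eps)I/n)$. For two independent vectors
with the latter law, $r$ is independent of their norms and has density at most
$\sqrt n(1-r^2)^{(n-3)/2}$. Hence, for every $r_0\in(0,1)$,
\begin{equation}\label{eq:far}
 \int_{|r|\ge r_0}\Phi(t)\,d\pi_k
 \le C_k\,n^{3/2}e^{C\eps n}(1+r_0^2)^{-c_0n}.
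\end{equation}

\medskip\noindent
$\bullet$ Step 4: small $|r|$.
Put $X=|\ip b{Kb}|+\|K\|_\Fr+|Kb|$, so that $X\le Cn$ always. We have $\tr K=0$ and
\[
 \log\Phi(\tau)=-\tfrac12\tr\log(I+\tau K)+\tfrac\tau2\ip b{Kb}
 -\tfrac{\tau^2}2\,(Kb)^{\mathsf T}(I+\tau K)^{-1}Kb .
\]
So for complex $\tau$ with $|\tau|\|K\|_\op\le1/2$,
\begin{equation}\label{eq:logPhi}
 |\log\Phi(\tau)|\le|\tau|\,|\ip b{Kb}|+|\tau|^2\bigl(\|K\|_\Fr^2+|Kb|^2\bigr).
\end{equation}
This is at most $1$ when $|\tau|\le1/(2X)$. Cauchy's estimate gives, for all $r$,
\begin{equation}\label{eq:cauchy}
 |\Phi_j|\le e\,(2X)^j .
\end{equation}

Now let $|r|\le1/2$ and $\alpha=|\ip ax|+|\ip a{x'}|\le2\sqrt n$. In the bases of
Step~1, the first two coordinates of $b_x$ and of $b_{x'}$ are $O(\sqrt n)$ and
$O(\alpha)$. The remaining part has norm at most $|a|$. By \eqref{eq:K0},
$\|K\|_\op\le C|r|$ and
\begin{align*}
 \|K\|_\Fr+|Kb|&\le C|r|^{d-2}\bigl(1+\sqrt n|r|+\alpha\bigr),\\
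 |\ip b{Kb}|&\le C|r|^{d-2}\bigl(\sqrt n|r|+\alpha\bigr)^2+C|r|^{d-1}|a|^2 .
\end{align*}
Recall that $a=0$ unless $d\ge5$. With $Z=1+\sqrt n|r|+\alpha$, these bounds give
$X\le Cn^{-1/2}Z^3$ for $d=3$, and $X\le Cn^{-1}Z^d$ for $d\ge4$. In both cases
\begin{equation}\label{eq:X}
 X^\nu\le Cn^{-1}Z^{2d}.
\end{equation}
Together with \eqref{eq:logPhi}, they also give $\Phi(t)\le Ce^{Cn|r|^3}$ for
$|r|\le r_0$, if $r_0\le1/2$ is small. For such $r$ it follows that
\begin{equation}\label{eq:rem}
 |\EE R(x)R(x')|\le CX^{2\nu}e^{Cn|r|^3}\le Cn^{-2}Z^{4d}e^{Cr_0nr^2}.
\end{equation}
Indeed, if $X\le1/4$ we sum \eqref{eq:cauchy} over $j\ge2\nu$. If $X>1/4$ we bound
$\Phi(t)$ and the terms with $j<2\nu$ separately.

\medskip\noindent
$\bullet$ Step 5: integration.
If $|r|>s$, then $|\ip y{\hat y'}|>s/2$ or $|y|<1/2$. Hence
\[
 (\gamma\otimes\gamma)\{|r|>s\}\le Ce^{-cns^2}\qquad(0\le s\le1),
\]
with absolute constants. The variables $|y|$ and $\alpha$ have bounded moments of
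every order, and therefore so does $Z$. Choose $r_0$ so small that the exponential
in \eqref{eq:rem} is bounded in $L^2(\gamma\otimes\gamma)$. Then choose $\eps$ so
small that \eqref{eq:far} is exponentially small. This proves \eqref{eq:two-a}.

Since $|r|\le Z/\sqrt n$, the bounds \eqref{eq:cauchy}--\eqref{eq:rem} and the
Cauchy--Schwarz inequality give \eqref{eq:two-b} and \eqref{eq:two-c} on
$\{|r|\le r_0\}$. The complement contributes an exponentially small amount, by
\eqref{eq:far}, \eqref{eq:cauchy} and $X\le Cn$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:equi}}\label{app:equi}

\begin{proof}
We impose a bounded number of events. Each has probability as close to $1$ as we
wish, once its constant $C$ and $n$ are large.

\medskip\noindent
$\bullet$ Step 1: the low-order term.
Let $P(y)$ be the even part of $|y|^wL_\nu(\hat y)$. By \eqref{eq:mehler} and
Euler's identity, $L_1(x)=-E\sqrt nf(x)-\ip a{\nabla f(x)}/d$. So
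\[
 P=-E\sqrt n\,f\quad(d\text{ even}),\qquad
 P=-\ip a{\nabla f}/d\quad(d\ge5\text{ odd}).
\]
For $d=3$ we have $J_{-x}f=J_xf$ and $b_{-x}=-b_x$, so $L_j$ has the parity of $j$.
Using $|\nabla_Sf|^2=|\nabla f|^2-9f^2$ on the sphere, we find
\begin{equation}\label{eq:P3}
 2P=(E^2n+2)f^2-\tfrac13|y|^2|\nabla f|^2-(E^2-1)\,n\,|y|^6 .
\end{equation}
In all cases $P$ is a form of degree $w$, and every even polynomial $\varphi$
satisfies
\begin{equation}\label{eq:split}
 \int\varphi\,d\mu=\gamma(\varphi|y|^w)+\rho^\nu\gamma(\varphi P)
 +\gamma\bigl(\varphi|y|^wR(\hat y)\bigr).
\end{equation}

\medskip\noindent
$\bullet$ Step 2: the mass and the remainder.
Let $\mathsf m_i=\gamma(y^{\otimes i}|y|^wR(\hat y))$. Then
$\EE\|\mathsf m_i\|_\Fr^2=\int r^i\,\EE[R(\hat y)R(\hat y')]\,d\pi_{i+w}$, and the
same identity holds with $L_\nu$ in place of $R$. By Proposition~\ref{prop:two} and
Markov's inequality, we may assume the second part of \eqref{eq:mass} and
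\begin{equation}\label{eq:moments}
 \|\mathsf m_i\|_\Fr\le Cn^{-i/4-1}\ \ (i\le2d),\qquad
 |\gamma(P)|\le Cn^{-1/2},\qquad
 \|\gamma(yy^{\mathsf T}P)\|_\Fr\le Cn^{-1}.
\end{equation}
Since $\gamma(|y|^w)\in[0.9,1.1]$, the choice $\varphi=1$ in \eqref{eq:split} gives
the first part of \eqref{eq:mass}. By \eqref{eq:hermite}, the second bound in
\eqref{eq:equi} then follows from the first.

Let $h$ have degree $1\le m\le d-1$. Put $\bar h=h-\gamma(h)$ and
$\sigma^2=n^{-\lfloor m/2\rfloor-1}\|h\|^2$. The polynomial $\varphi=\bar h^2$ is
even. We show that each term in \eqref{eq:split} is $O(\sigma^2)$.

The first term is at most $C\|\bar h\|_4^2\le C\sigma^2$, by (G3) and
\eqref{eq:hermite}. Since $|\gamma(h)|\le Cn^{-m/4}\|h\|$, the third is at most
\[
 \|h\|^2\|\mathsf m_{2m}\|_\Fr+2|\gamma(h)|\,\|h\|\,\|\mathsf m_m\|_\Fr
 +\gamma(h)^2|\mathsf m_0|\le Cn^{-m/2-1}\|h\|^2\le C\sigma^2 .
\]
It remains to prove that $|\gamma(\bar h^2P)|\le C\sigma^2$.

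\medskip\noindent
$\bullet$ Step 3: the case $d\ge4$.
The map $f\mapsto P$ is linear from $\cH_{n,d}$ to $\cH_{n,w}$, with norm at most
$C\sqrt n$, and $w\ge4$. In particular $\EE\|P\|_2^2\le Cn$, so we may assume that
$\|P\|_2\le C\sqrt n$.

Let $U$ be a fixed polynomial of degree at most $2$ with $\|U\|_2=1$. Then $U^2-1$
has mean zero. By (G3) and \eqref{eq:hermite}, every $H\in\cH_{n,w}$ satisfies
\[
 |\gamma((U^2-1)H)|\le C\|H-\gamma(H)\|_2\le Cn^{-3/2}\|H\|.
\]
So $\gamma((U^2-1)P)$ is a centered Gaussian variable with variance at most
$Cn^{-2}$. The unit sphere of such $U$ has a $1/4$-net with at most $9^{(n+1)^2}$
points. The norm of the quadratic form $U\mapsto\gamma((U^2-\gamma(U^2))P)$ is at
most twice its largest absolute value on this net. By a union bound and
\eqref{eq:moments}, we may assume that
\begin{equation}\label{eq:U}
 |\gamma(U^2P)|\le C\|U\|_2^2\qquad\text{whenever }\deg U\le2 .
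\end{equation}
Write $\bar h=U+U'$, where $U=h_{[1]}$ for odd $m$ and $U=h_{[2]}$ for even $m$. By
\eqref{eq:hermite}, $\|U\|_2\le C\sigma$ and $\|U'\|_2\le C\sigma/\sqrt n$. Then
\eqref{eq:U}, H\"older's inequality and (G3) give
\[
 |\gamma(\bar h^2P)|\le C\sigma^2+\|2U+U'\|_4\,\|U'\|_4\,\|P\|_2\le C\sigma^2 .
\]

\medskip\noindent
$\bullet$ Step 4: the case $d=3$.
Here $m\le2$, so only $P_{[0]}$, $P_{[2]}$ and $P_{[4]}$ contribute. With
$\zeta=W^{-1/2}y$,
\[
 \|P_{[0]}+P_{[2]}\|_2^2
 =\gamma(P)^2+\tfrac12\bigl\|\gamma\bigl((\zeta\zeta^{\mathsf T}-I)P\bigr)\bigr\|_\Fr^2
 \le C
\]
by \eqref{eq:moments}. So these two components contribute at most
$C\|\bar h\|_4^2\le C\sigma^2$. This settles $m=1$.

For $m=2$, write $h=y^{\mathsf T}Qy$ with $Q$ symmetric, so that
$\sigma^2=n^{-2}\|Q\|_\Fr^2$. Put $V=nW$ and $H=VQV$. Gaussian integration by parts
gives
\[
 \gamma(\bar h^2P_{[4]})=\ip{\gamma(\nabla^4P)}{WQW\otimes WQW}
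 =360\,n^{-5}\,\ip{T_P}{H\otimes H\otimes V}.
\]
It therefore suffices to show that
\begin{equation}\label{eq:contract}
 |\ip{T_P}{H\otimes H\otimes V}|\le Cn^3
 \qquad\text{for symmetric $H$ with }\|H\|_\Fr=1 .
\end{equation}

Let $T=T_f$, with slices $T_i$ taken in an orthonormal eigenbasis of $V$. We have
$\|V\|_\op\le2$ and $\EE|T[V]|^2\le n\|V\|_\Fr^2\le4n^2$. So we may assume that
$|T[V]|\le Cn$ and $\|f\|_\infty\le C\sqrt n$. By \eqref{eq:banach}, the slice of
$T$ along any unit vector has operator norm at most $C\sqrt n$, hence Frobenius
norm at most $Cn$. Thus all matrices $M,M'$ satisfy
\begin{equation}\label{eq:slices}
 |T[M]|\le Cn\|M\|_\Fr,\qquad
 \sum_i|\tr(T_iMT_iM')|\le Cn^2\|M\|_\Fr\|M'\|_\Fr .
\end{equation}
By \eqref{eq:P3}, $T_P$ is the symmetrization of a linear combination of
$T\otimes T$, $I\otimes I\otimes I$ and $I\otimes\sum_iT_i\otimes T_i$. The
coefficients are $O(n)$, $O(n)$ and $O(1)$. We go through the contractions of each
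tensor with $H,H,V$.
\begin{itemize}
\item In $T\otimes T$, either one or all three matrices join the two factors. This
gives $\ip{T[H]}{VT[H]}$, $\ip{T[V]}{HT[H]}$ or $\sum_iV_{ii}\tr(T_iHT_iH)$. Each
is $O(n^2)$.
\item In $I\otimes I\otimes I$ we obtain $(\tr H)^2\tr V$, $\tr(H^2)\tr V$,
$\tr H\tr(HV)$ or $\tr(H^2V)$. Each is $O(n^2)$.
\item In $I\otimes\sum_iT_i\otimes T_i$, the factor $I$ either takes the trace of
one matrix or multiplies two of them. This leaves a scalar factor and two matrices
$M,M'$, whose contraction is $O(n^2\|M\|_\Fr\|M'\|_\Fr)$ by \eqref{eq:slices}. The
possible products of the scalar with these two norms are $\tr V$,
$|\tr H|\,\|V\|_\Fr$, $\|HV\|_\Fr$ and $\|H^2\|_\Fr\|V\|_\Fr$. Each is $O(n)$, so the
contraction is $O(n^3)$.
\end{itemize}
This proves \eqref{eq:contract} and the proposition.
\end{proof}

\end{document}
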